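# A Finite-State Pattern Recognizer That Improves at Every Stage, with Nearly Minimax Memory for Its Relative Loss

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A pattern recognizer must select one of $M$ discriminants, using independent observations from an unknown distribution. It is a randomized, time-invariant machine with finitely many states. For each $k$ we give a recognizer with $Mk$ states that has two properties.

First, for every distribution under which the discriminants are not all equally good, the law of the selected discriminant's loss improves strictly, in stochastic order, at every stage.

Second, its memory is nearly the least possible. For a worst-case set of discriminants, which may be taken to be lines in the plane, any recognizer with the same guarantee on long-run loss relative to the best discriminant needs at least $(M-1)k+1$ states. For that number of states we find the minimax relative loss exactly. As $M\to\infty$, a relative loss of $1+\epsilon\le2$ therefore takes $(1+o(1))M\ln M/\ln(1+\epsilon)$ states in the worst case, whether or not improvement is required.

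This recognizer can converge slowly. A second procedure uses more states and makes any finite-memory learner with a fixed sample size weakly improving. It costs $O(\epsilon^{-2}\ln M)$ further observations and $2\epsilon$ in loss.

## 1. INTRODUCTION

A discriminant assigns each pattern to one of two classes, and its loss is its probability of error. When the distribution of the patterns is unknown, a discriminant has to be selected from classified examples. A recognizer with a small memory can keep neither all the examples nor a score for every discriminant.

Irani (Ref. 1) asked two things of such a recognizer: it should make the best use of its memory, and it should keep improving. His main theorem (his Theorem 4) asserts a version of each for a particular procedure. The selection is to be optimum given the present contents of the memory. The risk, averaged over relabelings of the discriminants, is to improve, possibly with pauses.

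That theorem does not compare the procedure with other ways of filling the memory, and it does not bound the loss. The procedure uses counters that grow without bound. Moreover, both assertions can fail when there are three discriminants, as an example in Section 7 shows.

In this report we meet both demands with a different procedure. Its memory is strictly finite, its improvement has no pauses, and its memory is compared with that of every other finite-state recognizer.

## 2. BACKGROUND

Hellman and Cover (Ref. 2) found the least long-run error of an $S$-state machine that tests two simple hypotheses. They also solved the corresponding two-armed bandit problem (Ref. 3). We use their definition of memory. Tests among more than two given hypotheses were studied by Yakowitz (Ref. 4), Shubert (Ref. 5), and Chandrasekaran and Lakshmanan (Ref. 6). Berg, Ordentlich and Shayevitz (Ref. 7) survey the subject. For two discriminants and single observations, our error formula reduces to that of Hellman and Cover.

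Selection among many candidates has more recently been studied through tradeoffs between bits and observations. See Shamir (Ref. 8), Srinivas, Woodruff, Xu and Zhou (Ref. 9), and Peng and Rubinstein (Ref. 10). Their bounds fix the number of bits up to logarithmic factors. They do not address improvement from stage to stage.

Minimizing the number of observed errors need not give a monotone learning curve (Loog, Viering and Mey, Ref. 11). Bousquet et al. (Ref. 12), extending work of Pestov, make the expected loss of any classification rule monotone. Their construction has no fixed memory bound and may output classifiers outside the prescribed set. The absolutely expedient schemes of Lakshmivarahan and Thathachar (Ref. 13) and the monotone rules of Börgers, Morales and Sarin (Ref. 14) stay within the set, but they update a vector of $M$ real numbers.

Our main procedure is a slowed form of Krylov's automaton (Ref. 15), which descends from Tsetlin's (Ref. 16). Reacting only to a whole block of errors is an idea of Robbins (Ref. 17). To our knowledge, the new results are the monotonicity of this automaton, the exact minimax relative loss for $M\ge3$, and the consequence that the automaton has nearly the fewest states.

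Several tools are borrowed. Leighton and Rivest (Ref. 18) used the Markov chain tree theorem for memory lower bounds, and Owen and Horowitz (Ref. 19) used it to bound sensitivities. The slowly exited end states in Theorem 2 and the flow argument in Theorem 3 follow Hellman and Cover. Lemma 3 is a standard fact about reversible chains (Keilson, Ref. 20). The induction in Step 2 of Section 6.1 is Kaluza's (Ref. 21).

## 3. THE MATHEMATICAL STRUCTURE

An observation is a pattern together with its true class. Observations are independent, with a common unknown distribution $P$. The set of discriminants is $\Gamma=\{c_1,\dots,c_M\}$, where $M\ge2$. Let $E_i$ be the event that $c_i$ errs, and put
$$L_i=L(c_i)=P(E_i),\qquad L^*=\min_iL_i .$$
Each stage brings a fresh block of $\lambda\ge1$ observations. The usual case is $\lambda=1$. We say that $c_i$ *fails* a block if it errs on all of it. This has probability $L_i^\lambda$.

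A *recognizer* $\mathcal R$ with $S$ states consists of an initial law on the states and two rules. One rule gives the next state from the present state and the block. The other selects a discriminant $y_n\in\Gamma$ from the state $s_n$ at stage $n$. Both may be randomized, and neither depends on $n$. The states form a finite Markov chain, so the limits
$$\pi_P(i)=\lim_{N\to\infty}\frac1N\sum_{n<N}\Pr(y_n=c_i)$$
exist. We judge a recognizer by
$$\rho(\mathcal R)=\sup_{P:\,L^*>0}\frac{\sum_i\pi_P(i)L_i}{L^*},\qquad 
\delta(\mathcal R,r)=\sup_{P:\,L^*>0}\pi_P\{i:L_i\ge rL^*\}\quad(r>1).$$
The first is its *relative loss*. The second is its worst long-run probability of using a discriminant at least $r$ times as bad as the best.

For $\kappa\ge0$ define
$$\delta_\kappa(r)=\frac{M-1}{M-1+r^\kappa},\qquad \rho_\kappa=1+\sup_{r>1}\,(r-1)\,\delta_\kappa(r).$$
Then $\rho_\kappa=\infty$ for $\kappa<1$, and $\rho_1=M$. For $\kappa>1$ the supremum is attained, so $\rho_\kappa$ is strictly decreasing on $[1,\infty)$. For a number $\rho>1$, rearranging shows that $\rho_\kappa\le\rho$ if and only if
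$$(M-1)(r-\rho)\,r^{-\kappa}\le\rho-1\quad\text{for all }r\ge1.\tag{1}$$
When $\kappa>1$, the left side is largest at $r=\rho\kappa/(\kappa-1)$, and (1) becomes
$$\kappa(\rho-1)\rho^{\kappa-1}\ge(M-1)(1-1/\kappa)^{\kappa-1}.\tag{2}$$

Lower bounds require an assumption on $\Gamma$. We say that $\Gamma$ *has a star* if there are observations $\omega_1,\dots,\omega_M$ such that $c_i$ errs on $\omega_j$ exactly when $i=j$. For example, take $M$ points of one class on a circle, and let $c_i$ be a line that cuts off only the $i$th point.

## 4. THEOREMS AND USEFUL RESULTS

We first determine what $S$ states can achieve when improvement is not required.

**Theorem 1.** *Suppose that $\Gamma$ has a star, and put $\kappa=\lambda(S-1)/(M-1)$. Every recognizer with $S$ states satisfies $\rho(\mathcal R)\ge\rho_\kappa$ and $\delta(\mathcal R,r)\ge\delta_\kappa(r)$ for all $r>1$.*

*Remark.* The recognizer may evaluate every discriminant on every observation. The proof shows that its states supply a total sensitivity of $\lambda(S-1)$, which has to be shared among the discriminants.

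We begin with a reduction.

**Lemma 1.** *Fix finitely many distributions with the same finite support. Given a recognizer with $S$ states, there are recognizers with at most $S$ states, irreducible under each of these distributions, whose laws $\pi_P$ converge to those of the given one.*

*Proof.* At each stage, restart from the initial law $\mu_0$ with probability $\eta\in(0,1)$. Delete the unreachable states, which are the same under all the distributions. The remaining chain is irreducible. If $Q$ is the original transition matrix, the new stationary law is $\eta\sum_n(1-\eta)^n\mu_0Q^n$. As $\eta\to0$, this tends to the Cesàro limit of $\mu_0Q^n$. ∎

*Proof of Theorem 1.* For $x\in(0,\infty)^M$, let $P_x$ give probability $x_i/\sum_jx_j$ to $\omega_i$. This probability is also $L_i$. Fix $r>1$, and let $P_j$ correspond to $x_j=1/r$ and $x_i=1$ for $i\ne j$. Write $e_j=1-\pi_{P_j}(j)$.

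Under $P_j$ the long-run loss is $[1+(r-1)e_j]L^*$. Both claims therefore follow if
$$\max_je_j\ge\delta_\kappa(r).\tag{3}$$
By Lemma 1 we may assume irreducibility, since deleting states only raises the right side of (3).

The Markov chain tree theorem (Ref. 18) describes the stationary law of an irreducible chain. The probability of a state is proportional to the sum, over spanning trees directed toward that state, of the product of the transition probabilities on the edges.

Each tree has $S-1$ edges. Each transition probability is $(\sum_jx_j)^{-\lambda}$ times a homogeneous polynomial of degree $\lambda$ with nonnegative coefficients. Hence
$$\pi_{P_x}(j)=\frac{w_j(x)}{\sum_iw_i(x)},$$
where the $w_j$ are homogeneous of degree $\lambda(S-1)$ and have nonnegative coefficients.

Scale the polynomials so that all their coefficients together sum to one. The coefficients are then the joint law of an index $J$ and nonnegative integers $N_1,\dots,N_M$, with
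$$w_j(x)=\mathbb E\Big[\mathbf 1_{J=j}\prod_ix_i^{N_i}\Big],\qquad\sum_iN_i=\lambda(S-1).$$
Put $a_j=\Pr(J=j)$. If some $a_j=0$, then $e_j=1$ and (3) holds. Otherwise $0<a_j<1$ for all $j$, and Jensen's inequality gives
$$\frac{e_j}{1-e_j}=\frac{\mathbb E[\mathbf 1_{J\ne j}\,r^{-N_j}]}{\mathbb E[\mathbf 1_{J=j}\,r^{-N_j}]}\ge\frac{1-a_j}{a_j}\;r^{-\mathbb E[N_j\mid J\ne j]}.$$
Take logarithms and average with the weights $b_j=(1-a_j)/(M-1)$, which sum to one. We have
$$\sum_jb_j\ln\frac{1-a_j}{a_j}\ge-\ln\sum_j\frac{b_ja_j}{1-a_j}=\ln(M-1)$$
and
$$\sum_jb_j\,\mathbb E[N_j\mid J\ne j]\le\frac{\sum_j\mathbb EN_j}{M-1}=\kappa.$$
So $e_j/(1-e_j)\ge(M-1)r^{-\kappa}$ for some $j$, which is (3). ∎

**Theorem 2.** *Suppose that $\Gamma$ has a star and that $S=(M-1)k+1$ for an integer $k\ge1$. Then, over recognizers with $S$ states,*
$$\inf\rho(\mathcal R)=\rho_{\lambda k},\qquad\inf\delta(\mathcal R,r)=\delta_{\lambda k}(r)\quad(r>1).$$
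*A single family of recognizers approaches all these infima at once.*

**Lemma 2.** *Let $L^*>0$, $r_i=L_i/L^*$ and $\kappa\ge1$. Let $*$ be the index of a best discriminant. If a probability vector $\pi$ satisfies $\pi(i)\le\pi(*)r_i^{-\kappa}$ for all $i$, then $\pi\{i:r_i\ge r\}\le\delta_\kappa(r)$ for all $r>1$, and $\sum_i\pi(i)r_i\le\rho_\kappa$.*

*Proof.* Put $e=\pi\{i:r_i\ge r\}$. Then
$$e\le(M-1)r^{-\kappa}\pi(*)\le(M-1)r^{-\kappa}(1-e),$$
which gives the first claim. By (1), each $i\ne *$ satisfies
$$\pi(i)(r_i-\rho_\kappa)\le\pi(*)\frac{\rho_\kappa-1}{M-1}.$$
Summing gives the second claim. ∎

*Proof of Theorem 2.* Theorem 1 gives the lower bounds. For the upper bounds, take a central state that selects $c_1$. Attach to it, for each $i=2,\dots,M$, a path of states $(i,1),\dots,(i,k)$ that select $c_i$. Write $(i,0)$ for the center. Call the center and the states $(i,k)$ *terminal*. Put $g=\eta\in(0,1)$ on terminal states and $g=1$ on the others.

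From state $s$, propose each neighbor with probability $g(s)/M$. Accept an outward move if $c_1$ fails the block. Accept an inward move along path $i$ if $c_i$ fails the block. In all other cases stay.

When $L^*>0$ the chain is irreducible, and detailed balance holds for the weights
$$\frac{\eta}{g(i,t)}\;r_1^{-\lambda(k-t)}\,r_i^{-\lambda t}.$$
The terminal state that selects $c_i$ has weight $r_i^{-\lambda k}$. These weights sum to at least one, and Lemma 2 applies to the stationary law conditioned on the terminal states. A nonterminal state on path $i$ has weight at most $\eta/r_i$. Thus $\rho(\mathcal R)\le\rho_{\lambda k}+\eta S$ and $\delta(\mathcal R,r)\le\delta_{\lambda k}(r)+\eta S$. Let $\eta\to0$. ∎

The distributions in Theorem 1 have losses of at most $1/(M-1)$. The next bound is less precise, but it concerns additive loss and uses losses near $1/2$.

**Theorem 3.** *Suppose that every subset of $\Gamma$ is the set of erring discriminants for some observation, as holds for the coordinate hyperplanes in $\mathbb R^M$. For every recognizer with $S\ge M$ states there is a $P$ with*
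$$\sum_i\pi_P(i)L_i-L^*\ge\frac{M}{34\lambda S}.$$

*Proof.* Put $\Delta=M/(9\lambda S)\le1/9$. Under $P_j$ let the discriminants err independently, with $L_j=(1-\Delta)/2$ and all other losses $(1+\Delta)/2$. The probabilities of a block under any two of these distributions differ by a factor of at most
$$g=\Big(\frac{1+\Delta}{1-\Delta}\Big)^{2\lambda}\le e^{4.5\lambda\Delta}.$$
By Lemma 1 assume irreducibility, and let $\mu_j$ be the stationary law under $P_j$.

Fix $j$ and put $o(s)=\mu_j(s)/\sum_{i\ne j}\mu_i(s)$. Let $o'<o''$ be consecutive values of $o$. Under $P_i$, the stationary flows into and out of $\{s:o(s)\ge o''\}$ have a common value $\Phi_i>0$. Comparing first the outward flows and then the inward flows gives
$$\frac{o''}{g}\sum_{i\ne j}\Phi_i\le\Phi_j\le o'g\sum_{i\ne j}\Phi_i .$$
So $o''\le g^2o'$. The least value of $o$ is at most one. Hence, if $n_j$ states have $o>1$, then $o\le g^{2n_j}$ everywhere, and
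$$\sum_{i\ne j}\pi_{P_i}(j)\ge g^{-2n_j}\pi_{P_j}(j).$$

A state has $o>1$ for at most one $j$, so $\sum_jn_j\le S$. Let $q=\max_j(1-\pi_{P_j}(j))$. Summing the last display over $j$ and using convexity gives
$$q\ge(1-q)g^{-2S/M}\ge(1-q)/e.$$
The excess loss under some $P_j$ is therefore $q\Delta\ge\Delta/(1+e)>M/(34\lambda S)$. ∎

We now prepare the proof of improvement. Fix $k\ge1$ and $0\le\alpha\le1/4$, and put $\beta=1/2-\alpha$. Consider a walk on the levels $1,\dots,k$, started at level 1. It steps down with probability $\alpha$, steps up with probability $\beta$, and otherwise stays. An upward step at level $k$ leaves it there. A downward step at level 1 ends the walk.

Let $F_\alpha(n)>0$ be the probability that the walk survives $n$ steps, and let
$$h_\alpha(n)=1-F_\alpha(n+1)/F_\alpha(n).$$

**Lemma 3.** *If $\bar F$ is an average of finitely many sequences $F_\alpha$, then $\bar F(n+1)/\bar F(n)$ is nondecreasing in $n$.*

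*Proof.* Let $\alpha>0$, and let $T$ be the substochastic matrix of the walk. A diagonal similarity makes this tridiagonal matrix symmetric. Hence $T^n(1,1)=\sum_j\gamma_j\theta_j^n$, where $\gamma_j\ge0$ and the $\theta_j$ are the real eigenvalues.

Each diagonal entry is at least $1/2$, so $\theta_j\ge0$ by Gershgorin's theorem. The walk ends almost surely from every level, so $\theta_j<1$. Therefore
$$F_\alpha(n)=\alpha\sum_{m\ge n}T^m(1,1)$$
is a nonnegative combination of nonnegative geometric sequences. So is $F_0\equiv1$, and so is $\bar F$. The Cauchy–Schwarz inequality now gives $\bar F(n+1)^2\le\bar F(n)\bar F(n+2)$. ∎

**Lemma 4.** *For every $n\ge0$, $h_\alpha(n)$ is strictly increasing in $\alpha\in[0,1/4]$.*

*Remark.* The usual coupling of two walks orders their survival probabilities. Here we need an ordering conditional on survival.

*Proof.* Let $v_n(t)$ be the probability of being at level $t$ after $n$ steps, and let $H_n(t)=\sum_{t'\ge t}v_n(t')$. Put $v_n(0)=H_n(k+1)=0$. Then
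$$v_{n+1}(t)=\beta v_n(t-1)+\tfrac12v_n(t)+\alpha v_n(t+1)\qquad(1\le t<k),$$
$$H_{n+1}(t)=\beta H_n(t-1)+\tfrac12H_n(t)+\alpha H_n(t+1)\qquad(1<t\le k).$$
The second equation is a rearrangement of $H_{n+1}(t)=H_n(t)+\beta v_n(t-1)-\alpha v_n(t)$. Define
$$V_n(t)=\frac{v_n(t)}{\beta^{t-1}F_\alpha(n)},\qquad W_n(t)=\frac{H_n(t)}{\beta^{t-1}F_\alpha(n)}.$$
We have $W_n(1)=1$, $V_n(k)=W_n(k)$, and $h_\alpha(n)=\alpha V_n(1)\le1/4$. The recurrences become
$$V_{n+1}(t)=\frac{V_n(t-1)+\frac12V_n(t)+\alpha\beta\,V_n(t+1)}{1-\alpha V_n(1)}\qquad(1\le t<k),$$
$$W_{n+1}(t)=\frac{W_n(t-1)+\frac12W_n(t)+\alpha\beta\,W_n(t+1)}{1-\alpha V_n(1)}\qquad(1<t\le k).$$
The values at $n=0$ do not depend on $\alpha$, and $\alpha\beta=\alpha(1/2-\alpha)$ increases on $[0,1/4]$. By induction on $n$, every $V_n(t)$ and $W_n(t)$ is nonnegative and nondecreasing in $\alpha$. Since $V_n(1)\ge2^{-n}>0$, the product $\alpha V_n(1)$ is strictly increasing. ∎

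## 5. DESCRIPTION OF THE PROBLEM

The assumptions and requirements are as follows.

**A.** Nothing is known about $P$. The classes need not be separable, and the errors of different discriminants may be dependent in any way.

**B.** The recognizer selects a member of $\Gamma$ at every stage, including stage 0.

**C.** Whatever is carried from one stage to the next, including any clock, is part of the state. The current block is discarded once it has been read. The description of $\Gamma$, fresh random numbers, and computation within a stage are not charged.

**D.** A recognizer is *improving* if, for every $P$, every $n\ge0$, and every $\ell$ with $L^*\le\ell<\max_iL_i$,
$$\Pr\big(L(y_{n+1})>\ell\big)<\Pr\big(L(y_n)>\ell\big).$$
The probabilities are over the observations and the random choices. Integrating over $\ell$ shows that the expected loss then falls strictly at every stage, unless all the $L_i$ are equal.

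**E.** We seek an improving recognizer with a given relative loss and as few states as possible. Its competitors need not be improving.

## 6. RESULT OF THE INVESTIGATION

**Theorem 4.** *Let $k\ge1$ be an integer, and put $\kappa=\lambda k$. The recognizer $\mathcal R_k$ of Section 6.1 has $Mk$ states and the following properties.*

*(i) For every $\Gamma$, it is improving.*

*(ii) For every $\Gamma$, $\rho(\mathcal R_k)\le\rho_\kappa$ and $\delta(\mathcal R_k,r)\le\delta_\kappa(r)$ for all $r>1$. Its limiting expected loss is also at most $L^*+(\ln M)/\kappa$, and is zero if $L^*=0$.*

*(iii) Suppose that $\Gamma$ has a star. Any recognizer with $\rho(\mathcal R)\le\rho_\kappa$, or with $\delta(\mathcal R,r)\le\delta_\kappa(r)$ for even one $r>1$, has at least $(M-1)k+1$ states.*

*Remarks.*

1. In the setting of (iii), the memory of $\mathcal R_k$ exceeds the least possible by less than $\log_2\frac{M}{M-1}$ bits.
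2. For additive loss, under the hypothesis of Theorem 3, its worst-case excess is within a factor $34\ln M$ of the least possible with $Mk$ states.

**Corollary.** *Let $\lambda=1$ and $0<\epsilon\le1$, and suppose that $\Gamma$ has a star. The least number of states giving relative loss at most $1+\epsilon$ is*
$$(1+o(1))\,\frac{M\ln M}{\ln(1+\epsilon)}\qquad(M\to\infty),$$
*uniformly in $\epsilon$. This holds both among all recognizers and among improving recognizers.*

### 6.1 The Adaptive Procedure and the Proof of the Theorem

The states are the pairs $(i,t)$ with $1\le i\le M$ and $1\le t\le k$. State $(i,t)$ selects $c_i$. To *draw* is to move to $(j,1)$, with $j$ uniform among all $M$ indices.

The recognizer draws at stage 0. At each later stage it does nothing with probability $1/2$. Otherwise it acts on the block as follows.

- If $c_i$ does not fail the block, it steps up.
- If $c_i$ fails the block, it steps up or down with equal probabilities.

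A step up replaces $t$ by $\min(t+1,k)$. A step down replaces $t$ by $t-1$ if $t>1$, and causes a new draw if $t=1$.

Between draws, the level thus follows the walk of Section 4 with $\alpha_i=L_i^\lambda/4$ and $\beta_i=1/2-\alpha_i$. We prove the theorem in five steps.

**1. The change in one stage.** Let $u_m$ be the probability of a draw at stage $m$, so that $u_0=1$. Put $p_n(i)=\Pr(y_n=c_i)$. Conditioning on the last draw gives
$$Mp_n(i)=\sum_{m=0}^nu_mF_{\alpha_i}(n-m).$$
With $d_m=u_{m-1}-u_m$, it follows for $n\ge1$ that
$$M\,[p_n(i)-p_{n-1}(i)]=F_{\alpha_i}(n)-\sum_{m=1}^nd_mF_{\alpha_i}(n-m).\tag{4}$$

**2. The probability of a draw never rises.** Let $\bar F=\frac1M\sum_iF_{\alpha_i}$. The left sides of (4) sum to zero, so
$$\bar F(n)=\sum_{m=1}^nd_m\bar F(n-m)\qquad(n\ge1).$$
In particular $d_1=\bar F(1)>0$. If $d_1,\dots,d_n\ge0$, Lemma 3 gives
$$d_{n+1}=\bar F(n+1)-\sum_{m=1}^nd_m\bar F(n+1-m)\ge\bar F(n+1)-\frac{\bar F(n+1)}{\bar F(n)}\sum_{m=1}^nd_m\bar F(n-m)=0.$$
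Thus every $d_m$ is nonnegative.

**3. Probability moves toward smaller loss.** Hold the numbers $d_m$ fixed, and define
$$B_n(\alpha)=1-\sum_{m=1}^nd_m\prod_{l=n-m}^{n-1}\frac1{1-h_\alpha(l)}.$$
The right side of (4) equals $F_{\alpha_i}(n)B_n(\alpha_i)$. By Lemma 4 and Step 2, $B_n$ is strictly decreasing.

Let $L^*\le\ell<\max_iL_i$ and $U=\{i:L_i>\ell\}$. Both $U$ and its complement are nonempty. If $B_n(\alpha_i)<0$ throughout $U$, then $p_n(U)<p_{n-1}(U)$ directly. Otherwise $B_n(\alpha_i)\ge0$ for some $i\in U$, and so $B_n(\alpha_j)>0$ for every $j\notin U$. The complement then gains probability, and again $p_n(U)<p_{n-1}(U)$. This proves (i).

**4. The limit.** If $L^*=0$, a discriminant of zero loss is eventually drawn and is never abandoned. The expected loss then tends to zero.

Let $L^*>0$. The chain is irreducible and aperiodic. The weights $\beta_i^{t-1}\alpha_i^{-t}$ on the states $(i,t)$ are stationary: they balance the flows between adjacent levels, and each index loses and receives one unit of flow through draws. Hence $\pi_P(i)$ is proportional to $\alpha_i^{-k}\sigma(\alpha_i)$, where, with $z=1/4-\alpha$,
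$$\sigma(\alpha)=\sum_{t=1}^k\beta^{t-1}\alpha^{k-t}=\sum_{j\text{ odd}}\binom kj4^{\,j-k}z^{\,j-1}.$$
The last expression comes from expanding $(\beta^k-\alpha^k)/(\beta-\alpha)$. It shows that $\sigma$ is nonincreasing on $[0,1/4]$. Therefore
$$\pi_P(i)\le\pi_P(*)\,(L_i/L^*)^{-\kappa},$$
and Lemma 2 gives the bounds on $\rho$ and $\delta$.

Losses are at most one, so $L_i-L^*\le\ln(L_i/L^*)$. By Jensen's inequality,
$$\exp\Big(\kappa\sum_i\pi_P(i)(L_i-L^*)\Big)\le\sum_i\pi_P(i)(L_i/L^*)^\kappa\le M.$$
This proves (ii).

**5. The comparison with other recognizers.** If $S<(M-1)k+1$, then $\kappa'=\lambda(S-1)/(M-1)<\kappa$. Theorem 1 gives $\rho(\mathcal R)\ge\rho_{\kappa'}>\rho_\kappa$ and $\delta(\mathcal R,r)\ge\delta_{\kappa'}(r)>\delta_\kappa(r)$. This proves (iii). ∎

*Proof of the Corollary.* Let $M\ge3$, so that $\rho_\kappa\le2$ forces $\kappa>1$. Put $\rho=1+\epsilon$ and $\xi=\kappa\ln(1+\epsilon)$ in (2). The left side lies between $\xi e^\xi/2$ and $\xi e^\xi$. The right side lies between $(M-1)/e$ and $M-1$.

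Hence $\mathcal R_k$ with $k=\lceil\ln(2M)/\ln(1+\epsilon)\rceil$ suffices. Conversely, Theorem 1 forces $\xi e^\xi\ge(M-1)/e$ for $\kappa=(S-1)/(M-1)$. This gives $\xi\ge(1-o(1))\ln M$. ∎

### 6.2 A Faster Procedure with More States

The time that $\mathcal R_k$ takes to abandon a discriminant can be exponential in $k$. With more states, a weak form of improvement can be combined with the speed of any given learner. It even holds conditionally on the present contents of the memory.

**Theorem 5.** *Let $\lambda=1$ and $0<\epsilon\le1$. Put $t_0=\lceil1/\epsilon\rceil$ and $K=t_0+\lceil\ln M/\ln(1+\epsilon)\rceil$. Suppose that a learner with $S$ states, whose rules may depend on time, selects $\hat c\in\Gamma$ after $N\ge1$ observations. Then there is a recognizer with at most $SN+M^2(K+1)$ states such that, for every $P$:*

*(i) $\Pr(L(y_{n+1})>\ell\mid s_n)\le\Pr(L(y_n)>\ell\mid s_n)$ for all $n$ and $\ell$;*

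*(ii) $\mathbb E\,L(y_n)\le\mathbb E\,L(\hat c)+2\epsilon$ for all $n\ge N+2K/\epsilon$.*

*Remark.* As in Refs. 13 and 14, probability is transferred at a rate proportional to a difference of losses. Here only two discriminants take part.

*Proof.* First simulate the learner with a clock, selecting uniformly from $\Gamma$ meanwhile. When it outputs $\hat c=c_j$, choose $i\ne j$ uniformly. The remaining states are the triples $(j,i,t)$ with $0\le t\le K$. Such a state selects $c_j$ with probability
$$z_t=\frac{(1+\epsilon)^t-1}{(1+\epsilon)^K-1},$$
and otherwise selects $c_i$.

We have $z_{t_0}\le(1+\epsilon)^{t_0-K}\le1/M$ and $z_K=1$. Choose the initial level at random from $\{t_0,K\}$ so that the mean of $z_t$ is $1/M$. Then (i) holds with equality up to and including this transition.

Levels $0$ and $K$ are absorbing. At any other level, step down on $E_j\setminus E_i$, and step up with probability $1/(1+\epsilon)$ on $E_i\setminus E_j$. Put $\Delta=L_i-L_j$. Since $z_{t+1}-z_t=(1+\epsilon)(z_t-z_{t-1})$, the mean change of $z_t$ is $(z_t-z_{t-1})\Delta$. It favors the better of the two discriminants, which proves (i).

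For (ii), condition on $(j,i)$. If $\Delta\le2\epsilon$, both losses are at most $L_j+2\epsilon$. Otherwise, the probabilities $a$ and $b$ of stepping up and down satisfy $a-b\ge\Delta-\epsilon\ge\Delta/2$. The probability of ever reaching level 0 is at most
$$(b/a)^{t_0}\le e^{-\Delta/(2\epsilon)}\le\epsilon/\Delta.$$
By optional stopping, the mean absorption time is at most $K/(a-b)\le2K/\Delta$. After at least $2K/\epsilon$ steps, the walk is therefore unabsorbed with probability at most $\epsilon/\Delta$. So it is at level $K$ except with probability at most $2\epsilon/\Delta$, and the expected loss is at most $L_j+2\epsilon$. ∎

## 7. ILLUSTRATIVE EXAMPLE

Take three discriminants and two possible observations. The first has probability $0.4$, and only $c_1$ classifies it correctly. The second has probability $0.6$, and only $c_1$ errs on it. The losses are $(0.6,\,0.4,\,0.4)$.

Until its memory is full, the procedure of Ref. 1 selects a discriminant with the fewest observed errors. Suppose that it has room for at least three observations and breaks ties uniformly. It selects $c_1$ at stages $0,1,2,3$ with probabilities $1/3$, $0.4$, $0.32$, $0.352$. Its expected losses are
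$$0.4667,\quad0.4800,\quad0.4640,\quad0.4704.$$
Relabeling the discriminants does not change these numbers, so they are also the average risks of Ref. 1. The selection at stage 1 is worse than ignoring the observation, and the risk rises twice. Both parts of the main theorem of Ref. 1 thus fail here. The cause is the passage from pairs of discriminants to larger sets in Theorem 1 of that report.

For the same distribution, $\mathcal R_2$ with $\lambda=1$ has six states. Its expected losses begin $0.4667$, $0.4644$, $0.4631$ and decrease to $24/55\approx0.4364$.

For a larger problem, let $M=100$ and $\lambda=1$. By (2), $\rho_5<2$. So 500 states give an improving recognizer whose limiting loss is at most twice the best loss, for every distribution. If $\Gamma$ has a star, no recognizer with fewer than 496 states achieves relative loss $\rho_5$.

## 8. CONCLUSIONS

For sets of discriminants with a star, the minimax long-run relative loss with $(M-1)k+1$ states is exactly $\rho_{\lambda k}$. With $k-1$ further states, this guarantee is attained for every set of discriminants by a recognizer that improves at every stage.

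Three questions remain open here. We do not know whether the $k-1$ further states are needed. For additive loss, a factor of order $\ln M$ separates our bounds. Finally, we have not determined how fast an improving recognizer can converge when its number of states is close to the minimum.
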